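# Dynamic Pricing Through Boundary Sampling: Polynomial Sample Sizes for Affine Policies and Known Demand Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with no demand data can compute a closed-loop robust pricing policy from artificial scenarios. Lobel and Perakis bounded the number of scenarios needed through a likelihood ratio between the true and the artificial distributions. With $D$ product-period pairs their ratio is $\kappa^D$, where $\kappa$ is the ratio for a single demand error. In this paper we remove this exponential growth when the errors lie in a box and each has a known mean given the preceding ones. We treat affine pricing policies, under the MaxMin objective with additive or multiplicative errors, and under the two regret objectives with linear demand and additive errors. By sampling at or near the vertices of the box, we replace $\kappa^D$ by $1268\kappa^2$ for centered errors with bounded conditional densities, and by $11D^2$ for centered errors of arbitrary shape. Neither independence nor log-concavity is required. For the class of nonconvex violation sets that our proof covers, no sampling distribution improves the order $D^2$. Finally, we show that any sampler fixed in advance needs exponentially many scenarios if we drop either the information on the means or the restriction on the constraints.

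*Key words:* dynamic pricing; sampling based optimization; robust optimization; sample complexity

## 1. Introduction

When an airline opens a route or a retailer launches a collection, prices must be planned before any sales have been recorded. The manager typically has a demand forecast for each product and period, and a range for its error. She needs a policy that reacts to observed demand, together with a revenue level that this policy is unlikely to miss.

Lobel and Perakis proposed to generate demand scenarios artificially and to optimize against them. Their main theorem (Theorem 2 of their paper) assumes that the true distribution $\mathcal Q$ and the sampling distribution $\mathcal P$ satisfy $\mathcal Q\le k\mathcal P$. It states that a policy with $n_x$ variables, computed from $N$ scenarios, violates its constraints with probability at most $\epsilon$, except on a set of samples of probability
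$$\binom{N}{n_x}(1-\epsilon/k)^{N-n_x}.\tag{1}$$
For $n$ products, $T$ periods and independent log-concave errors of known variance, their Theorem 1 supplies $k=\kappa^{nT}$, where $\kappa$ is a constant times the ratio of range to standard deviation. The required sample therefore grows exponentially with the size of the problem.

Our goal is to remove this growth. A likelihood ratio protects against every event, while a pricing policy can fail only on events of a special form. We will show that, for affine policies and errors with known conditional means, these events can be controlled at a much lower cost.

### 1.1. Literature Review

The bound (1) adapts an argument of Calafiore and Campi (2006). For samples from the true distribution, Campi and Garatti (2008) obtained a tight binomial bound. Later work transfers such bounds to another distribution by lowering the nominal risk level; see Tseng et al. (2016), Lam and Li (2019) and Madhusudanarao and Singh (2024).

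The strongest result we know under the hypothesis $\mathcal Q\le k\mathcal P$ is the binomial bound evaluated at $\epsilon/k$, stated by Heinlein et al. (2024, Lemma 2 with equations (8) and (14)). It sharpens (1), but keeps the factor $\kappa^{nT}$. Erdoğan and Iyengar (2006) and Calafiore (2026) treat Prokhorov and Wasserstein perturbations, using constraints or margins in a neighborhood of each scenario.

A second line of research exploits the shape of the constraints. Barmish and Lagoa (1997) proved that the uniform distribution is the worst case for independent, symmetric, unimodal errors and a convex, centrally symmetric safe set. Nemirovski and Shapiro (2006) obtained small sample sizes for bi-affine convex constraints by amplifying scenarios drawn from a dominating distribution. These two papers are the closest to ours in purpose. Both need convexity in the uncertainty, which closed-loop pricing lacks, and amplified scenarios can leave the uncertainty set.

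Our proofs borrow several ideas. Moving mass to the vertices of a box while preserving means is the Edmundson–Madansky construction (Madansky 1959), which bounds expectations of convex functions. Bentkus (2004) compared tails of scalar martingales with those of Bernoulli sums. Conditioning on one vector and showing that a polynomial exceeds its mean with fixed probability is a device from decoupling theory (de la Peña and Montgomery-Smith 1995). The resulting tail comparisons for polynomials, like those of de la Peña et al. (1994), rescale the threshold, whereas we must keep the revenue threshold fixed. Hua et al. (2026) use martingale couplings with well-behaved conditional laws in a Gaussian setting. The coupling constructed here is different.

### 1.2. Contributions

Our main contribution is a comparison of violation probabilities for nonconvex constraints (Theorem 1), and the sample size guarantee that follows from it (Theorem 2). It applies to the pricing models of Assumption 1. These include affine policies with additive or multiplicative errors under MaxMin, and with linear demand and additive errors under the regret objectives.

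Suppose the policy is affine and each error is centered in its range, given the preceding errors. Then $\kappa^{nT}$ can be replaced by $O((nT)^2)$ with no further distributional assumption. It can be replaced by $O(L^2)$ if the errors lie on a grid with $L$ steps, and by $O(\kappa^2)$ if they have bounded conditional densities. The last two factors depend on neither $n$ nor $T$. The optimization model is unchanged, and every scenario belongs to the uncertainty set.

We also give lower bounds. For the class of violation sets we consider, the optimal factor has order $(nT)^2$ without a shape assumption, and order $\min(nT,L)^2$ on a grid (Theorem 3). We leave a gap between $\kappa$ and $\kappa^2$ in the density case. Our assumptions on the means and on the model are not made by Lobel and Perakis, and Theorem 4 shows that neither can simply be omitted.

Section 2 presents the model and the results, Section 3 evaluates the bounds, and Section 4 concludes. Appendix A collects the notation and Appendices B–E contain the proofs.

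## 2. The Model

A small example shows the structure we will use. Take one product, two periods, linear demand and ample inventory, and let the second price be $p_2=u+v\delta_1$. The revenue is
$$p_1(a_1-b_1p_1+\delta_1)+a_2p_2-b_2p_2^2+p_2\delta_2 .$$
For $v\ne0$, the term $v\delta_1\delta_2$ makes this a saddle function of the errors. However, if we replace $-b_2p_2^2$ by a tangent, we obtain an upper bound that is affine in each error separately. No new square appears, because a price never depends on the error that it multiplies.

For the general model, number the $D=nT$ product-period pairs chronologically by $i=1,\dots,D$. Rescale the errors so that $\delta\in U=[-1,1]^D$. A sale of type $i$ consumes $M_{l,i}\ge0$ units of resource $l$. This resource has capacity $C_l$, overbooking fee $o_l$ and salvage value $g_l$, where $o_l>g_l\ge0$. A sales vector $q$ incurs the cost
$$c(q)=\sum_l\ \max_{g_l\le\lambda_l\le o_l}\lambda_l\Big(\sum_iM_{l,i}q_i-C_l\Big).$$

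A policy $s$ sets prices $p_i(s,\delta)$, which generate demands $\tilde d_i$ and the revenue $\Pi(s,\delta)=\sum_ip_i\tilde d_i-c(\tilde d)$. Let $\Pi^*(\delta)$ be the best revenue attainable with nonnegative prices when $\delta$ is known. The objective $h$ is $\Pi$ for **MaxMin**, $\Pi-\Pi^*$ for **MinMax Regret**, and $\Pi/\Pi^*$ for **MaxMin Ratio**. With $x=(s,z)$, the sampled problem is
$$\max_{x\in X}\ z\quad\text{s.t.}\quad p(s,\delta^{(j)})\ge0,\quad z\le h(s,\delta^{(j)}),\qquad j=1,\dots,N.\tag{2}$$
The robust problem imposes these constraints at every $\delta\in U$.

We call a polynomial *multi-affine* if it is affine in each variable separately. Throughout, $r\ge2$ is an integer.

**Assumption 1.**

*(i) Each nominal demand $d_i$ is differentiable and convex on $[0,\infty)$, and $p\,d_i(p)$ is concave. The realized demand is either additive, $\tilde d_i=d_i(p_i)+\Gamma_i\delta_i$ with $\Gamma_i\ge0$, or multiplicative, $\tilde d_i=d_i(p_i)(1+\Gamma_i\delta_i)$ with $0\le\Gamma_i\le1$.*

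*(ii) Each price is linear in $s$. For fixed $s$, it is a multi-affine polynomial of degree at most $r-1$ in the errors of earlier periods.*

*(iii) For the two regret objectives, demand is additive and $d_i(p)=a_i-b_ip$, with $b_i>0$ and $a_i\ge\Gamma_i$. For MaxMin Ratio, moreover, $\Pi^*>0$ on $U$ and $z\ge0$ on $X$.*

Affine policies, including the policy used in the experiments of Lobel and Perakis, correspond to $r=2$. We also impose the usual regularity condition of scenario optimization.

**Assumption 2.** *The set $X\subset\mathbb R^{n_x}$ is compact and convex. For any finitely many scenarios in $U$, the feasible set of (2) has nonempty interior. We write $x^N=(s^N,z^N)$ for the optimal solution of least Euclidean norm.*

### 2.1. Sampling based optimization

**Definition 1.** The *violation set* $A_x$ consists of the $\delta\in U$ at which some price is negative or $z>h(s,\delta)$. Put $V_{\mathcal Q}(x)=\mathcal Q(A_x)$. We call $x$ *$\epsilon$-robust* for $\mathcal Q$ if $V_{\mathcal Q}(x)\le\epsilon$.

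The next definition isolates the property seen in the example.

**Definition 2.** A Borel set $A\subseteq U$ has *order $r$* if, for each $\bar\delta\in A$, some multi-affine polynomial $\phi$ of degree at most $r$ satisfies
$$\{\delta\in U:\phi(\delta)\ge\phi(\bar\delta)\}\subseteq A .$$

The polynomial may change with $\bar\delta$, so the definition does not limit the number of resources or constraints.

**Proposition 1.** *Under Assumption 1, problem (2) is convex and $A_x$ has order $r$ for every $x\in X$.*

The proof is in Appendix B. It is thus enough to compare distributions on sets of order $r$.

**Definition 3.** We say that $\mathcal P$ *bounds $\mathcal Q$ with factor $k$ at order $r$* if $\mathcal Q(A)\le k\mathcal P(A)$ for every set $A$ of order $r$.

This is weaker than $\mathcal Q\le k\mathcal P$, and it can hold for mutually singular distributions. To establish it, we use the firm's forecast.

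**Assumption 3.** *The firm knows numbers $\nu_i$, $\eta_i\ge0$ and $\gamma\in(0,1]$ such that the conditional means $\mu_i=\mathbf E_{\mathcal Q}[\delta_i\mid\delta_1,\dots,\delta_{i-1}]$ almost surely satisfy*
$$|\mu_i-\nu_i|\le\eta_i,\qquad|\mu_i|\le1-\gamma,\qquad|\nu_i|\le1-\gamma .$$

Put $\rho=\prod_i(1+2\eta_i/\gamma)$. This factor stays bounded when the total forecast bias $\sum_i\eta_i$ is $O(\gamma)$. We call the errors *centered* if every $\mu_i=0$, and then take $\nu=0$ and $\gamma=\rho=1$. Centered errors are uncorrelated, but their volatility and shape may depend arbitrarily on the past.

We use two sampling distributions. Both have independent coordinates with means $\nu_i$.

- The **vertex sampler** gives coordinate $i$ the values $\pm1$ with probabilities $(1\pm\nu_i)/2$.
- The **layer sampler** has a parameter $\kappa\ge1$. With $\tau=\gamma/(2\kappa)$, coordinate $i$ has density $\kappa/2$ on $\{t:1-\tau\le|t|\le1\}$ and atoms of mass $(1-\gamma/2\pm\nu_i)/2$ at $\pm1$.

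**Theorem 1.** *Let $\mathcal Q$ be a distribution on $U$ that satisfies Assumption 3. Then $\mathcal P$ bounds $\mathcal Q$ with factor $k$ at order $r$ in each of the following cases.*

*(a) With no further assumption, $\mathcal P$ is the vertex sampler and*
$$k=e\,(2D/\gamma)^r\rho .$$

*(b) Every $\delta_i$ takes values in $\{-1+2j/L:j=0,\dots,L\}$ for an integer $L\ge2$, $\mathcal P$ is the vertex sampler, and*
$$k=2.2\,(3L+10)^r\rho .$$

*(c) Given the preceding errors, every $\delta_i$ has a density bounded by $\kappa/2$, $\mathcal P$ is the layer sampler, and*
$$k=2.2\,(24\kappa/\gamma)^r\rho .$$

The proof is in Appendix C. In case (c), $\kappa$ bounds the likelihood ratio of one error against the uniform distribution. Its exponent has dropped from the dimension $D$ to the degree $r$. We can now state the improved guarantee.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Choose $\mathcal P$ and $k$ from any case of Theorem 1, and draw $N$ independent scenarios from $\mathcal P$. For $\epsilon\in(0,1)$, let*
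$$\beta(N,\epsilon)=\sum_{j=0}^{n_x-1}\binom Nj(\epsilon/k)^j(1-\epsilon/k)^{N-j}.$$
*With probability at least $1-\beta(N,\epsilon)$, the solution $x^N$ is $\epsilon$-robust simultaneously for all $\mathcal Q$ satisfying Assumption 3 and the hypothesis of that case. Moreover, $z^N$ is at least the optimal value of the robust problem. The same conclusions hold for any $\mathcal P$ on $U$ and any family of distributions that it bounds with factor $k$ at order $r$.*

The binomial expression is due to Campi and Garatti, and for $N\ge n_x$ it is at most (1). What is new is the value of $k$.

**Corollary 1.** *In Theorem 2, confidence $1-\beta$ is attained whenever*
$$N\ge\frac{2k}{\epsilon}\Big(n_x+\ln\frac1\beta\Big).$$

For a direct comparison, we return to independent errors. The hypothesis below includes the log-concave family of Lobel and Perakis, with the same $\kappa$ for which their factor is $\kappa^D$.

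**Corollary 2.** *Suppose Assumptions 1 and 2 hold with $r=2$, and the errors are independent with densities bounded by $\kappa/2$. There is an explicit sampler on $U$ for which Theorem 2 holds with*

*(i) $k=1268\,\kappa^2$, if the means are zero;*

*(ii) $k=1268\,\kappa^4$, if the means are arbitrary but known;*

*(iii) $k=3445\,\kappa^4\lceil2\kappa D\rceil$, if the means are unknown but equal.*

In particular, independent and identically distributed errors with a known density bound need no information about their mean. Theorem 2 and both corollaries are proved in Appendix D.

The choice of sampler matters. Let the errors be independent and uniform on $\{t:1/2\le|t|\le1\}$, so that they are centered and $\kappa=2$. The set $\{\sum_i|\delta_i|>5D/8\}$ has order $r$, with linear $\phi$. By Hoeffding's inequality, its true probability is at least $1-e^{-D/32}$, while its probability under uniform sampling is at most $e^{-D/32}$.

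### 2.2. Limits of random scenario sampling

We first ask whether a different sampler could improve Theorem 1.

**Theorem 3.** *Fix one case of Theorem 1. Suppose a distribution $\mathcal P$ on $U$ bounds, with factor $k$ at order $r$, every $\mathcal Q$ of that case that has independent centered coordinates. Then*
$$k\ge\frac1{e\,2^r}\binom wr,$$
*where $w=D$ in case (a), $w=\min(D,\lfloor L/2\rfloor)$ in case (b), and $w=\min(D,\lfloor\sqrt{\kappa/(4r)}\rfloor)$ in case (c).*

For centered errors and fixed $r$, the optimal factor is therefore $\Theta(D^r)$ in case (a) and $\Theta(\min(D,L)^r)$ in case (b). In case (c) with large $D$, it lies between constant multiples of $\kappa^{r/2}$ and $\kappa^r$. These statements concern a factor valid for all sets of order $r$, however rare. A particular pricing instance or a fixed $\epsilon$ may admit a better bound.

We next examine the assumptions that we added.

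**Theorem 4.** *Let $Q_{+1}$ and $Q_{-1}$ be distributions on $[-1,1]$. Let $\psi:[-1,1]\to[-1,1]$ be Borel, with $\int\psi\,dQ_{\pm1}=\pm\alpha$ and $\alpha>0$. Draw $N\le\frac12e^{\alpha^2D/8}$ scenarios in $U$ from any joint distribution. Then there is $\omega\in\{-1,1\}^D$ such that, with probability at least $1/2$, the solution of*
$$\max\Big\{z:\ z\le-\sum_i\omega_i\psi(\delta^{(j)}_i),\ j=1,\dots,N\Big\}$$
*has violation probability at least $1-e^{-\alpha^2D/8}$ under $\bigotimes_iQ_{\omega_i}$.*

Theorems 3 and 4 are proved in Appendix E. Theorem 4 has two consequences for samplers chosen without reference to the constraint. Both occur within the family of independent log-concave errors of known variance.

First, take $Q_{+1}$ uniform on $[0,1]$, $Q_{-1}$ uniform on $[-1,0]$, and $\psi(t)=t$. Without information on the means, even a linear constraint requires exponentially many scenarios.

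Second, take $Q_{+1}$ symmetric triangular on $[-1,1]$ and $Q_{-1}$ uniform on $[-1/\sqrt2,1/\sqrt2]$. Both have mean zero and variance $1/6$. Let $\psi(t)=\mathbf 1\{|t|>1/\sqrt2\}-\alpha$ with $\alpha=(1-1/\sqrt2)^2/2$. Even with known means, any guarantee that allows arbitrary dependence on $\delta$ is exponential. This includes every guarantee obtained by comparing $\mathcal P$ and $\mathcal Q$ on all events.

## 3. Numerical Results

We evaluate the bounds for affine policies and independent, symmetric, log-concave errors centered in their range. No simulation is involved. We take a standard deviation equal to one fifth of the range, for which the symmetric bound of Lobel and Perakis gives $\kappa=5/\sqrt2$.

Table 1 also lists the elementary factor $2^D$. It is valid for every $\mathcal Q$ under the vertex sampler with $\nu=0$, because a multi-affine polynomial attains its maximum at a vertex, so every nonempty set of order $r$ contains one.

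| $D=nT$ | $\kappa^D$ | $2^D$ | Theorem 1(a) | Theorem 1(c) |
|---|---|---|---|---|
| 3 | 44 | 8 | 98 | 15,840 |
| 10 | $3.1\times10^{5}$ | 1,024 | 1,088 | 15,840 |
| 20 | $9.3\times10^{10}$ | $1.0\times10^{6}$ | 4,350 | 15,840 |
| 50 | $2.6\times10^{27}$ | $1.1\times10^{15}$ | 27,183 | 15,840 |
| 200 | $4.9\times10^{109}$ | $1.6\times10^{60}$ | 434,926 | 15,840 |

**Table 1** The factor $k$ as the problem grows (rounded).

Theorem 1 gives no benefit on very small instances, and a large one from moderate sizes on. For one product and 50 periods, take $n_x=100$, $\epsilon=0.05$ and $\beta=0.01$. Corollary 1 then asks for about $6.6\times10^7$ scenarios. The same formula with $k=\kappa^D$ asks for $1.1\times10^{31}$.

## 4. Conclusions

For the pricing models of Assumption 1, the exponential cost of artificial scenarios disappears once the conditional means of the errors are known. The firm should sample at or near the extremes of demand, in proportions that match its forecast. For errors on a grid or with bounded conditional densities, the resulting sample size bound exceeds the one for real data by a factor independent of the number of products and periods.

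Three questions remain open. The exact power of $\kappa$ lies between $r/2$ and $r$. Our constants are large and have not been optimized. Finally, we have not treated the regret objectives with nonlinear demand or multiplicative errors.

## References

Barmish, B. R., C. M. Lagoa. 1997. The uniform distribution: A rigorous justification for its use in robustness analysis. *Math. Control Signals Systems* **10** 203–222.

Bentkus, V. 2004. On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

Calafiore, G. C. 2026. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

Calafiore, G. C., M. C. Campi. 2006. The scenario approach to robust control design. *IEEE Trans. Automat. Control* **51** 742–753.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* **19** 1211–1230.

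de la Peña, V. H., S. J. Montgomery-Smith. 1995. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23** 806–816.

de la Peña, V. H., S. J. Montgomery-Smith, J. Szulga. 1994. Contraction and decoupling inequalities for multilinear forms and U-statistics. *Ann. Probab.* **22** 1745–1765.

Erdoğan, E., G. Iyengar. 2006. Ambiguous chance constrained problems and robust optimization. *Math. Programming* **107** 37–61.

He, S., Z.-Q. Luo, J. Nie, S. Zhang. 2008. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.* **19** 503–523.

Heinlein, M., T. Alamo, S. Lucia. 2024. On the risk levels of distributionally robust chance constrained problems. arXiv:2409.01177.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Hua, D. M., A. Song, S. Tudose. 2026. On Talagrand's convexity conjecture. arXiv:2605.10908.

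Joffe, A. 1974. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* **2** 161–162.

Lam, H., F. Li. 2019. Parametric scenario optimization under limited data: A distributionally robust optimization view. arXiv:1904.11626.

Lobel, R., G. Perakis. Dynamic pricing through sampling based optimization. Working paper, MIT.

Madansky, A. 1959. Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.* **30** 743–746.

Madhusudanarao, A. Ch., R. Singh. 2024. On learning for ambiguous chance constrained problems. arXiv:2401.00547.

Nemirovski, A., A. Shapiro. 2006. Scenario approximations of chance constraints. *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 3–47.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Tseng, S.-H., E. Bitar, A. Tang. 2016. Random convex approximations of ambiguous chance constrained programs. *Proc. 55th IEEE Conf. Decision and Control* 6210–6215.

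Veraar, M. 2008. A note on optimal probability lower bounds for centered random variables. arXiv:0803.0727.

## Appendix A: Notation

- $D$, $U$: number of errors, and the box $[-1,1]^D$.
- $A_x$, $r$: violation set of $x$, and its order.
- $\mathcal Q$, $\mathcal Q_i$: true distribution, and the conditional law of $\delta_i$ given $\delta_1,\dots,\delta_{i-1}$.
- $\mathcal P$, $\mathcal P_i$: sampling distribution, and its $i$th marginal.
- $\mu_i$, $\nu_i$, $\eta_i$: conditional mean, its forecast, and the tolerance.
- $\gamma$, $\rho$: margin between the means and the endpoints, and the bias factor.

## Appendix B: Proof of Proposition 1

Write $\theta_i=\sum_l\lambda_lM_{l,i}$, which is nonnegative for $g\le\lambda\le o$. By the definition of $c$,
$$\Pi(s,\delta)=\min_{g\le\lambda\le o}\Big\{\lambda'C+\sum_i(p_i-\theta_i)\tilde d_i\Big\}.\tag{B.1}$$
Each function $(p-\theta_i)d_i(p)$ is concave on $[0,\infty)$. Hence $\Pi$ is concave in $s$ wherever prices are nonnegative, and (2) is convex.

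*Hindsight revenue.* Under Assumption 1(iii), allowing negative prices does not change $\Pi^*$. Indeed, since $a_i+\Gamma_i\delta_i\ge0$, a negative price contributes negative revenue. Raising it to zero removes that term and reduces sales, which cannot increase $c$. Changing variables from prices to quantities, we obtain
$$\Pi^*(\delta)=\max_{q\in\mathbb R^D}\Big\{\sum_i\frac{q_i(a_i+\Gamma_i\delta_i-q_i)}{b_i}-c(q)\Big\}.$$
The maximum is attained, and the expression in braces is affine in $\delta$. Thus $\Pi^*$ is the restriction of a finite convex function on $\mathbb R^D$. It is continuous, and at each $\bar\delta$ it has an affine minorant $\ell^*$ with $\ell^*(\bar\delta)=\Pi^*(\bar\delta)$. For each of the three objectives, $U\setminus A_x$ is therefore closed, and $A_x$ is Borel.

*The polynomial.* Fix $\bar\delta\in A_x$. If some $p_i(s,\bar\delta)<0$, take $\phi=-p_i(s,\cdot)$. Otherwise, let $\lambda$ attain (B.1) at $\bar\delta$, and let $\ell_i$ be the tangent to $(p-\theta_i)d_i(p)$ at $p_i(s,\bar\delta)$. With $p_i=p_i(s,\delta)$, define
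$$G(\delta)=\lambda'C+\sum_i\big[\ell_i(p_i)+(p_i-\theta_i)\Gamma_i\delta_i\big]$$
for additive errors, and
$$G(\delta)=\lambda'C+\sum_i\ell_i(p_i)(1+\Gamma_i\delta_i)$$
for multiplicative errors.

Since $p_i$ does not involve $\delta_i$, the polynomial $G$ is multi-affine of degree at most $r$. We have $G\ge\Pi(s,\cdot)$ at all points of $U$ with nonnegative prices, with equality at $\bar\delta$. The multiplicative case uses $1+\Gamma_i\delta_i\ge0$.

For the three objectives take, respectively,
$$\phi=z-G,\qquad\phi=z+\ell^*-G,\qquad\phi=z\ell^*-G .$$
Where prices are nonnegative, these are minorants of $z-\Pi$, $z+\Pi^*-\Pi$ and $z\Pi^*-\Pi$, the last because $z\ge0$. Equality holds at $\bar\delta$, so $\phi(\bar\delta)>0$. If $\phi(\delta)\ge\phi(\bar\delta)$, then either a price is negative at $\delta$ or $z>h(s,\delta)$. In both cases $\delta\in A_x$. $\square$

## Appendix C: Proof of Theorem 1

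We need three lemmas. The first combines the standard induction for Bonami's lemma (O'Donnell 2014, Section 9.1) with a fourth moment bound of He et al. (2008), proved as in Veraar (2008). We include the argument to fix the constants.

**Lemma C.1.** *Let $Y_1,\dots,Y_D$ be independent bounded variables with $\mathbf E(Y_i-\mathbf EY_i)^4\le B\,(\operatorname{Var}Y_i)^2$, and let $\Lambda\ge\max(16,3B)$. Every multi-affine $\phi$ of degree at most $r$ satisfies*
$$\mathbf P\big(\phi(Y)\ge\phi(\mathbf EY)\big)\ge\frac1{2.2\,\Lambda^r}.$$

*Proof.* Standardize the nonconstant $Y_i$ to variables $\xi_i$ with mean $0$ and variance $1$. Then $\mathbf E\xi_i^4\le B$, and $|\mathbf E\xi_i^3|\le\sqrt B$ by Cauchy–Schwarz. We claim that every multi-affine polynomial $Z$ of degree at most $d$ in the $\xi_i$ satisfies
$$\mathbf EZ^4\le\Lambda^d(\mathbf EZ^2)^2.$$

This is clear for constants, and we use induction on the number of variables. Write $Z=F+\xi G$, where $F$ and $G$ do not involve $\xi$ and $G$ has degree at most $d-1$. Since $4\sqrt B\,|FG^3|\le2F^2G^2+2BG^4$,
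$$\mathbf EZ^4\le\mathbf EF^4+8\,\mathbf EF^2G^2+3B\,\mathbf EG^4 .$$
By Cauchy–Schwarz and the induction hypothesis, the right side is at most
$$\Lambda^d(\mathbf EF^2)^2+8\Lambda^{d-1/2}\,\mathbf EF^2\,\mathbf EG^2+3B\Lambda^{d-1}(\mathbf EG^2)^2\le\Lambda^d(\mathbf EF^2+\mathbf EG^2)^2 .$$
As $\mathbf EZ^2=\mathbf EF^2+\mathbf EG^2$, the claim follows.

Now let $Z=\phi(Y)-\phi(\mathbf EY)$, which has mean zero. If $Z=0$ almost surely, there is nothing to prove. Otherwise normalize $\mathbf EZ^2=1$, and put $t=\mathbf EZ_+=\mathbf EZ_-$ and $u=\mathbf EZ_+^2\in(0,1)$. Hölder's inequality gives $(\mathbf EZ_\pm^2)^3\le t^2\,\mathbf EZ_\pm^4$, and Cauchy–Schwarz gives $t^2\le u\,\mathbf P(Z>0)$. Hence
$$\Lambda^r\,\mathbf P(Z>0)\ge\frac{u^3+(1-u)^3}{u}=3u+\frac1u-3\ge2\sqrt3-3>\frac1{2.2}.\qquad\square$$

The second lemma reduces the comparison to a construction in one dimension.

**Lemma C.2.** *Let $\mathcal P=\bigotimes_i\mathcal P_i$. For each $i$, let $K_i$ be a distribution on $[-1,1]$ that depends measurably on $\delta_1,\dots,\delta_i$. Suppose that, almost surely:*

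*(i) $K_i$ has mean $\delta_i$, and its fourth central moment is at most $B$ times its squared variance;*

*(ii) $\int K_i\,\mathcal Q_i(d\delta_i)\le\rho_i\mathcal P_i$, for a constant $\rho_i$.*

*Then, for $\Lambda\ge\max(16,3B)$, $\mathcal P$ bounds $\mathcal Q$ with factor $2.2\,\Lambda^r\prod_i\rho_i$ at order $r$.*

*Proof.* Draw $\delta\sim\mathcal Q$ and, given $\delta$, draw independent $Y_i\sim K_i$. For Borel sets $E_1,\dots,E_D$, integrate out $\delta_D,\delta_{D-1},\dots,\delta_1$ in turn and use (ii) at each step:
$$\mathbf P\Big(Y\in\prod_iE_i\Big)=\mathbf E\prod_iK_i(E_i)\le\prod_i\rho_i\mathcal P_i(E_i).$$
This inequality extends to finite disjoint unions of rectangles, and then to all Borel sets by the monotone class theorem.

Let $A$ have order $r$. For almost every $\delta\in A$, apply Lemma C.1 to the polynomial that Definition 2 provides at $\delta$. It gives $\mathbf P(Y\in A\mid\delta)\ge1/(2.2\Lambda^r)$. Therefore
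$$\mathcal Q(A)\le2.2\,\Lambda^r\,\mathbf P(Y\in A)\le2.2\,\Lambda^r\Big(\prod_i\rho_i\Big)\mathcal P(A).\qquad\square$$

The third lemma uses Joffe's (1974) construction of $r$-wise independent variables.

**Lemma C.3.** *Let $H\ge\max(D,2)$ be a power of two, and let $v\in U$ have coordinates in $\{-1+2j/H:j=0,\dots,H\}$. Let $Y$ have independent $\pm1$ coordinates with $\mathbf EY=v$. Then $\mathbf P(\phi(Y)\ge\phi(v))\ge H^{-r}$ for every multi-affine $\phi$ of degree at most $r$.*

*Proof.* Let $\mathbb F$ be the field with $H$ elements, and choose distinct $t_1,\dots,t_D\in\mathbb F$. Choose maps $\chi_i:\mathbb F\to\{-1,1\}$ with average $v_i$, and let $W$ be uniform on $\mathbb F^D$. For each of the $H^r$ polynomials $f$ over $\mathbb F$ of degree less than $r$, put
$$Y^f_i=\chi_i(W_i+f(t_i)).$$
Each vector $Y^f$ has the law of $Y$.

Fix $W$ and choose $f$ uniformly. By interpolation, any $r$ or fewer of the values $f(t_i)$ are independent and uniform. Hence the average of $\phi(Y^f)$ over $f$ is $\phi(v)$. So at least one of the $H^r$ equally likely events $\{\phi(Y^f)\ge\phi(v)\}$ always occurs. $\square$

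**Proof of (a).** Let $H$ be the power of two in $(D/\gamma,2D/\gamma]$. Let $A$ have order $r$, and fix $\delta\in A$ with its polynomial $\phi$.

Consider a cell containing $\delta$ in the grid of Lemma C.3. The multi-affine $\phi$ attains its maximum over this cell at a corner $v$. Thus $\phi(v)\ge\phi(\delta)$ and $|v_i-\delta_i|\le2/H$ for all $i$. Every point $y\in U$ with $\phi(y)\ge\phi(v)$ lies in $A$. Writing $A'=A\cap\{-1,1\}^D$, Lemma C.3 gives
$$H^{-r}\le\sum_{y\in A'}\prod_i\frac{1+v_iy_i}2\le\sum_{y\in A'}\prod_i\frac{1+2/H+\delta_iy_i}2 .$$

The last expression no longer involves $\phi$ or $v$, and its factors are nonnegative throughout $U$. Its expectation under $\mathcal Q$ is therefore at least $H^{-r}\mathcal Q(A)$. Integrating out the errors in reverse order, we get
$$H^{-r}\mathcal Q(A)\le\sum_{y\in A'}\prod_i\frac{1+\nu_iy_i+\eta_i+2/H}2\le\mathcal P(A)\prod_i\Big(1+\frac{\eta_i}\gamma+\frac2{H\gamma}\Big),$$
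where we used $1+\nu_iy_i\ge\gamma$. With $u=H\gamma/D\in(1,2]$, it follows that
$$\mathcal Q(A)\le(D/\gamma)^r\,u^re^{2/u}\,\rho\,\mathcal P(A).$$
For $r\ge2$, the function $u^re^{2/u}$ is nondecreasing on $[1,2]$, so it is at most $2^re$. $\square$

**Proof of (b).** Let $K_i$ be the distribution on $\{-1,1\}$ with mean $\delta_i$. It is a point mass if $|\delta_i|=1$. Otherwise both of its probabilities are at least $1/L$, and the standardized variable satisfies $\xi^2\le L-1$. So condition (i) of Lemma C.2 holds with $B=L-1$.

The average of $K_i$ under $\mathcal Q_i$ has masses $(1\pm\mu_i)/2$, so it is at most $(1+\eta_i/\gamma)\mathcal P_i$. Apply Lemma C.2 with $\Lambda=3L+10$. $\square$

**Proof of (c).** Rounding an error very close to an endpoint would make $B$ large. We therefore leave such errors in place, and spread the others over what remains of the sampler.

Fix $i$ and the preceding errors. Let $E=\{t:1-\tau\le|t|\le1\}$, and let $R$ be the one-dimensional layer distribution with mean $\mu_i$ in place of $\nu_i$. The atoms of $R$ and of $\mathcal P_i$ have mass at least $\gamma/4$, and corresponding atoms differ by at most $\eta_i/2$. Their continuous parts coincide. Hence
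$$R\le(1+2\eta_i/\gamma)\,\mathcal P_i.\tag{C.1}$$

By the density bound, $R-\mathcal Q_i|_E$ is a nonnegative measure. Let $R_+$ and $R_-$ be its normalized restrictions to $[1-\tau,1]$ and $[-1,-1+\tau]$, and let $c_+$ and $c_-$ be their means. Before normalization, each restriction has an atom of mass at least $\gamma/4$ at the endpoint, and further mass at most $\kappa\tau/2=\gamma/4$. Consequently
$$c_+\ge1-\tau/2,\qquad c_-\le-1+\tau/2 .$$

If $\delta_i\in E$, let $K_i$ be the point mass at $\delta_i$. Otherwise let
$$K_i=\frac{\delta_i-c_-}{c_+-c_-}\,R_++\frac{c_+-\delta_i}{c_+-c_-}\,R_- .$$
In both cases $K_i$ has mean $\delta_i$, and the formulas are measurable in $\delta_1,\dots,\delta_i$.

To verify condition (ii) of Lemma C.2, compare the two measures
$$\int_{[-1,1]\setminus E}K_i\,\mathcal Q_i(d\delta_i)\qquad\text{and}\qquad R-\mathcal Q_i|_E .$$
Both are linear combinations of $R_+$ and $R_-$. Both have mass $1-\mathcal Q_i(E)$ and first moment $\mu_i-\int_Et\,\mathcal Q_i(dt)$. Since $c_+\ne c_-$, they are equal. Thus $\int K_i\,\mathcal Q_i(d\delta_i)=R$, and (C.1) gives (ii) with $\rho_i=1+2\eta_i/\gamma$.

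To verify condition (i), let $|\delta_i|<1-\tau$ and $Y\sim K_i$. The variance of $Y$ is at least the variance of the component means, so
$$\operatorname{Var}Y\ge(c_+-\delta_i)(\delta_i-c_-)\ge(1-\tau/2)^2-(1-\tau)^2=\tau(1-3\tau/4).$$
Also $(Y-\delta_i)^2\le(2-\tau)^2\le4(1-3\tau/4)$. Therefore
$$\mathbf E(Y-\delta_i)^4\le4(1-3\tau/4)\operatorname{Var}Y\le\frac4\tau(\operatorname{Var}Y)^2 .$$
So (i) holds with $B=4/\tau=8\kappa/\gamma$. Apply Lemma C.2 with $\Lambda=24\kappa/\gamma$. $\square$

## Appendix D: Proofs of Theorem 2 and its corollaries

We use the main theorem of Campi and Garatti (2008). Consider a program with a linear objective in $n_x$ variables, a closed convex domain, and $N$ closed convex constraints drawn independently from $\mathcal P$. Suppose each finitely constrained instance has a feasible set with nonempty interior and an optimal solution, with ties broken by least norm. Then, for $t\in(0,1)$,
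$$\mathbf P\big(V_{\mathcal P}(x^N)>t\big)\le\sum_{j=0}^{n_x-1}\binom Njt^j(1-t)^{N-j}.\tag{D.1}$$

*Theorem 2.* Proposition 1 and Assumption 2 allow us to apply (D.1) with $t=\epsilon/k$. By Proposition 1, $V_{\mathcal Q}(x)\le kV_{\mathcal P}(x)$ for every $x\in X$ and every $\mathcal Q$ that $\mathcal P$ bounds with factor $k$ at order $r$. By Theorem 1, this includes all the distributions of the chosen case. On the single event $\{V_{\mathcal P}(x^N)\le\epsilon/k\}$, the solution is thus $\epsilon$-robust for all of them. Finally, the scenarios lie in $U$, so (2) is a relaxation of the robust problem. $\square$

*Corollary 1.* Let $S$ be binomial with parameters $N$ and $t=\epsilon/k$. By Markov's inequality,
$$\mathbf P(S<n_x)\le2^{n_x}\,\mathbf E\,2^{-S}=2^{n_x}(1-t/2)^N\le e^{n_x-Nt/2}\le\beta.\qquad\square$$

*Corollary 2.* For (i), use Theorem 1(c) with $\gamma=\rho=1$, noting that $2.2\cdot24^2=1267.2$.

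For (ii), among densities on $[-1,1]$ bounded by $\kappa/2$, the uniform density on $[1-2/\kappa,1]$ has the largest mean. By symmetry, $|\mu_i|\le1-1/\kappa$, and we may take $\gamma=1/\kappa$.

For (iii), keep $\gamma=1/\kappa$ and divide $[-1+\gamma,1-\gamma]$ into $J=\lceil2\kappa D\rceil$ equal intervals. For each midpoint, form the layer sampler with every $\nu_i$ equal to that midpoint. Let $\mathcal P$ be the equal mixture of these $J$ samplers. One midpoint is within $1/J\le\gamma/(2D)$ of the common mean. For this component, $\rho\le(1+1/D)^D\le e$. Since $J\mathcal P$ dominates each component, the factor $1267.2\,e\,\kappa^4J\le3445\,\kappa^4J$ is valid. $\square$

## Appendix E: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We may assume $w\ge r$. All indices below range over $\{1,\dots,w\}$. For $\omega\in\{-1,1\}^w$, put $u_i=(1+\omega_i\delta_i)/2\in[0,1]$. For each index set $S$ of size $r$, define
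$$\phi_S=\prod_{i\in S}u_i-2\Big(\sum_{i\in S}\ \prod_{j\in S\setminus\{i\}}u_j\Big)\sum_{l\notin S}(1-u_l).$$
This polynomial is multi-affine of degree at most $r$, so $A_\omega=\bigcup_S\{\delta\in U:\phi_S>0\}$ has order $r$. Observe that $\phi_S>0$ if and only if $u_i>0$ for all $i\in S$ and
$$2\Big(\sum_{i\in S}\frac1{u_i}\Big)\sum_{l\notin S}(1-u_l)<1.\tag{E.1}$$

*Some $A_\omega$ is rarely sampled.* Fix $\delta$, and put $t_i=(1-|\delta_i|)/2=\min(u_i,1-u_i)$. Let $I$ be the set of indices $i$ for which at most $r$ indices $l$ satisfy $t_l\ge t_i$. This set depends only on $\delta$. By considering its member with the smallest $t_i$, we see that $|I|\le r$.

Suppose $\phi_S>0$ for some $\omega$ and $S$. By (E.1), $1-u_l<u_i/2\le1/2$ whenever $l\notin S$ and $i\in S$. If $\omega_i\delta_i\le0$, then $u_i\le1/2$, so $i\in S$ and $t_i=u_i>t_l$ for all $l\notin S$. Hence $i\in I$. It follows that $\delta$ determines $\omega$ outside $I$.

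Each point thus belongs to at most $2^r$ of the sets $A_\omega$. Summing their probabilities, we find an $\omega$ with
$$\mathcal P(A_\omega)\le2^{r-w}.\tag{E.2}$$

*A centered distribution makes it more likely.* Fix this $\omega$, and take $0<a\le1/(2w)$ and $0\le b\le a/(2rw)$. Let the $u_i$ be independent. Each is uniform on $[1-b,1]$ with probability
$$\pi=\frac12\Big(1-\frac a{1-a-b}\Big),$$
and uniform on $[a,a+b]$ otherwise. For $b=0$ these are point masses. Then $\mathbf Eu_i=1/2$, so $\mathbf E\delta_i=0$. Since $a+b\le1/2$, we have $(1-1/w)/2\le\pi\le1/2$.

Suppose exactly $r$ of the $u_i$ fall in the lower interval, and let $S$ be their index set. The left side of (E.1) is then at most $2(r/a)(w-r)b<1$. Therefore
$$\mathcal Q(A_\omega)\ge\binom wr\pi^{w-r}(1-\pi)^r\ge\binom wr2^{-w}(1-1/w)^{w-r}\ge\binom wr\frac{2^{-w}}e .$$
Together with (E.2), this gives the stated bound on $k$.

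It remains to place $\mathcal Q$ in the required class. In case (a), take $a=1/(2w)$ and $b=0$. In case (b), take $a=1/L$ and $b=0$, and let the other $D-w$ errors be independent fair signs. In case (c), take $a=1/(2w)$ and $b=1/(4rw^2)$, and let the other errors be independent and uniform. The first $w$ errors then have density at most $1/(2b)=2rw^2\le\kappa/2$. $\square$

**Proof of Theorem 4.** Put $\Psi_\omega(\delta)=\sum_i\omega_i\psi(\delta_i)$. By Hoeffding's (1963) inequality, a sum of $D$ independent variables in $[-1,1]$ deviates from its mean by at least $\alpha D/2$, in a given direction, with probability at most $e^{-\alpha^2D/8}$.

Apply this first to a fixed $\delta$ and a uniformly random $\omega$. A union bound shows that, on average over $\omega$, the probability that some scenario has $\Psi_\omega\ge\alpha D/2$ is at most $Ne^{-\alpha^2D/8}\le1/2$. Fix an $\omega$ for which this probability is at most $1/2$. With probability at least $1/2$, we then have $z^N>-\alpha D/2$, and every $\delta$ with $\Psi_\omega(\delta)\ge\alpha D/2$ violates the constraint.

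Under $\bigotimes_iQ_{\omega_i}$, the terms of $\Psi_\omega$ are independent with mean $\alpha$. A second application of Hoeffding's inequality shows that these violating points have probability at least $1-e^{-\alpha^2D/8}$. $\square$
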